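# Fully automated histograms lose only an iterated logarithm against estimators that know the shape of the density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully automated histogram is told nothing about the density it estimates. We measure what this costs by comparing it with a competitor that knows the density up to a distortion of the axis which changes lengths by at most a factor of two. We construct one histogram, computed in linearithmic time, with the following property. For every density on the real line, if some robust competitor reaches Hellinger error $\delta$ from $m$ observations, then the histogram reaches error $O(\delta)$ from $O(m\log\log m)$ observations. Nothing is assumed about support, tails, boundedness or smoothness. We also prove that no estimator has this property with $o(m\log\log m)$ observations. For piecewise monotone densities the comparison extends to all competitors, robust or not, up to an additive term.

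## 1. Introduction

Irregular histograms are used when little is known about the data, so their construction should require no input from the user. The G-Enum method of Zelaya Mendizábal, Boullé and Rossi (2023) was designed with this aim. It selects the intervals and the resolution of their endpoints by minimum description length, in $O(n\log n)$ time. In experiments it is seldom the best method for a given distribution, but it stays close to the best on all of them. This paper asks whether a property of that kind can be proved, for all densities at once, for some fast histogram.

The answer depends on the competitor. The usual one is an oracle that knows the best partition. It is told the location of features that no estimator could find, and a factor $\log n$ is lost against it in the worst case. Minimax theory is fairer, but it treats one class at a time and only describes the hardest members of that class.

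We use a competitor that knows the *shape* of the density. It is given the whole graph, with all heights and the order of all features, except that the horizontal axis has been stretched or compressed, locally, by at most a factor of two. It may use any estimator and unlimited computation.

We prove that a single histogram matches every robust competitor of this kind with $O(\log\log m)$ times more data, and that this factor is optimal. Thus one estimator attains the robust sample complexity of every class of shapes, up to an iterated logarithm and a constant factor in accuracy.

Section 2 reviews earlier work. Section 3 defines the competitor and Section 4 the histogram. Section 5 states the statistical results, Section 6 treats computation and Section 7 concludes. The statistical results are proved in the appendices.

## 2. Related work

Most automated irregular histograms maximise a penalised likelihood or a posterior probability (Kontkanen and Myllymäki, 2007; Rozenholc et al., 2010; Scargle et al., 2013). Simensen et al. (2025) prove Hölder rates, with a logarithmic loss, for such a method on $[0,1]$. Zelaya Mendizábal et al. (2023) give no risk bound. They show that their basic criterion degenerates as the grid is refined, and Boullé (2023) describes how heavy tails affect a regular grid.

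For histograms with $K$ free intervals, the minimax squared Hellinger risk is at least of order $(K/n)\log(n/K)$ (Birgé and Massart, 1998). Selection among dyadic partitions of a known interval avoids logarithms over some smoothness classes (Baraud and Birgé, 2009), but spends many cells on each jump. On the whole line, Baraud and Birgé (2016) obtain robust bounds with a factor $\log^3(n/K)$ per interval, including for piecewise monotone densities. Compton and Li (2026) give robust Hellinger estimators in near-linear time, extending Acharya et al. (2017). Their bounds also contain factors of $\log n$. None of these results compares the estimator, density by density, with an informed competitor.

Such comparisons exist for discrete distributions, where the competitor knows the distribution up to a permutation (Orlitsky and Suresh, 2015; Valiant and Valiant, 2016). Our benchmark is an analogue in which distortions replace permutations. Feldman et al. (2024) study a different notion of instance optimality, in Wasserstein distance. An iterated logarithm per piece also appears in isotonic regression (Gao et al., 2020), and our lower bound uses the same mechanism of a weak jump at an unknown scale.

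The ingredients of our estimator are known. Its first stage is dyadic CART (Donoho, 1997), applied to ranks with a random shift (compare Coifman and Donoho, 1995). Madrid Padilla et al. (2021) also merge cells after dyadic CART. Our merging test is close to the interval constraints of Li et al. (2020) and to the interval distance of Compton and Li (2026). The contribution here is the proof that what this combination misses cannot be recovered by an informed competitor either.

## 3. Densities known up to a distortion

### 3.1 Notation

For nonnegative integrable functions on $\mathbb R$, let $h(u,v)=\|\sqrt u-\sqrt v\|_2$, and let $h(u,\mathcal F)=\inf_{v\in\mathcal F}h(u,v)$. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants.

The observations are independent with density $f$. For an interval $I$ of length $|I|$, put

$$P(I)=\int_I f,\qquad e(I)=\inf_{a\ge0}\int_I(\sqrt f-a)^2 .$$

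For a partition $\mathcal P$ into intervals, put $e(\mathcal P)=\sum_{I\in\mathcal P}e(I)$.

### 3.2 The informed competitor

**Definition 1.** A *distortion* is a map $T:\mathbb R\to\mathbb R$ with $\frac12\le\frac{T(y)-T(x)}{y-x}\le2$ for all $x<y$. The *orbit* $\mathcal O(f)$ is the set of densities $f_T=f\circ T/\int f\circ T$, where $T$ ranges over all distortions.

**Definition 2.** Let $\delta^2\ge1/m$ and $A\ge1$. The density $f$ is *$(m,\delta)$-learnable* if some density estimator $\tilde f$ based on $m$ observations satisfies $\mathbb E_p\,h^2(p,\tilde f)\le\delta^2$ for all $p\in\mathcal O(f)$. It is *robustly $(m,\delta,A)$-learnable* if some such estimator satisfies

$$\mathbb E_p\,h^2(p,\tilde f)\le A\,h^2(p,\mathcal O(f))+\delta^2\qquad\text{for every density }p. \tag{1}$$

**Note 1.** The estimator $\tilde f$ may depend on $f$, may be randomised and need not be a histogram. Inequality (1) is the usual form of robustness (Birgé, 2006; Baraud and Birgé, 2016). Distortions preserve Lipschitz continuity but no higher smoothness, so the competitor cannot rely on higher derivatives.

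## 4. A split-and-merge histogram on ranks

The data set has $3n$ observations, with $n\ge16$, and is divided into three samples of size $n$. Put $d=\lceil\log_2n\rceil$ and $\ell=\log\log n$.

### 4.1 The grid

Let $z_1<\dots<z_n$ be the first sample and $\Omega=\,]z_1,z_n]$. A *grid interval* is $U=\,]z_i,z_j]$, and its *size* is $\#U=j-i$. Grid intervals of size one are *elementary bins*.

Draw $\sigma$ uniformly from $\{0,\dots,2^d-1\}$. A *node* is a grid interval $]z_a,z_{a+2^j}]$ with $a\equiv\sigma\pmod{2^j}$. The nodes form at most $2d$ binary trees, each with at most $d$ levels.

### 4.2 Splitting

Let $N(U)$ count the points of the second sample in $U$. Among the partitions $\mathcal L$ of $\Omega$ into nodes, choose one that minimises

$$10\,\mathrm{card}(\mathcal L)+\sum_{L\in\mathcal L}N(L)\log\frac{|L|}{N(L)} . \tag{2}$$

Terms with $N(L)=0$ are zero. The members of the chosen partition are the *cells*, and $M$ is their number.

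### 4.3 Merging

Let $N'$ count the third sample and put $\tau=9\log d$. A union $U$ of consecutive cells is *flat* if

$$\Big(\sqrt{N'(V)}-\sqrt{N'(U)|V|/|U|}\Big)^2\le16\tau$$

for every union $V\subset U$ of consecutive cells. A single cell is flat.

Divide the cells into consecutive *groups* of $d^3$ cells, the last group being possibly smaller. Scan each group from left to right. At each step, output a flat union of the next cells which either exhausts the group or stops being flat when one more cell is added.

Give each output interval $U$ the height $N'(U)/(n|U|)$, and normalise to total mass one. If all heights vanish, take the uniform density on $\Omega$. The result is $\hat f$. It is equivariant under increasing affine maps, and it uses no accuracy parameter, support or reference scale.

## 5. Theoretical properties

### 5.1 A guarantee for every density

We first show that a learnable density is close to a small histogram.

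**Proposition 1.** *If $f$ is $(m,\delta)$-learnable, then $\mathbb R$ has a partition into $K\lesssim m\delta^2$ intervals, each satisfying $e(I)\le1/m$.*

Combined with general bounds for $K$-interval histograms, this would lose a factor $\log n$. The main result reduces the loss to $\log\log n$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. If $f$ is robustly $(m,\delta,A)$-learnable and $n\ge C_0m$, then*

$$\mathbb E\,h^2(f,\hat f)\lesssim A\Big(1+\frac{m\log\log n}{n}\Big)\delta^2 .$$

For $m\ge16$, the risk is therefore $O(A\delta^2)$ as soon as $n\ge C_0m\log\log m$. The histogram does not know $m$, $\delta$ or $A$, so it inherits every oracle inequality over every class of shapes.

**Corollary 1.** *Let $\mathcal F$ be any set of densities. Suppose that an estimator based on $m$ observations satisfies (1), with $\delta^2\ge1/m$ and with $\bigcup_{q\in\mathcal F}\mathcal O(q)$ in place of $\mathcal O(f)$. Then, for $n\ge C_0m$ and every density $f$,*

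$$\mathbb E\,h^2(f,\hat f)\lesssim A\Big(1+\frac{m\log\log n}{n}\Big)\big(A\,h^2(f,\mathcal F)+\delta^2\big).$$

The idea of the proof is as follows. A set of features missed by (2) must be expensive to reach in the tree. We show that this cost is essentially a lower bound on the entropy of their positions under a random distortion. Thus $m$ observations do not carry enough information to locate them, even when their shape is known. The merging step then removes the cells that only served to reach other cells.

### 5.2 The iterated logarithm is necessary

**Theorem 2.** *For $n\ge C$ and $1\le K\le n^{1/3}$, there is a finite set $\mathcal F$ of densities such that:*

1. *for every $m\ge K^3$, each $f\in\mathcal F$ is robustly $(m,\delta,C)$-learnable with $\delta^2=CK/m$;*
2. *every estimator based on $3n$ observations has risk at least $cK\log\log n/n$ at some $f\in\mathcal F$.*

The term $m\log\log n/n$ of Theorem 1 is thus unavoidable for any estimator, whatever its running time. In particular, no estimator reaches error $O(\delta)$ for all densities with $n=o(m\log\log m)$. Since $K$ may grow, this is not an additive remainder.

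### 5.3 Piecewise monotone densities

A density is *$k$-piecewise monotone* if it is monotone on each interval of a partition of $\mathbb R$ into $k$ intervals.

**Theorem 3.** *For every density $f$, every $k$-piecewise monotone density $q$ and every partition $\mathcal P_0$ of $\mathbb R$ into $K$ intervals,*

$$\mathbb E\,h^2(f,\hat f)\lesssim h^2(f,q)+e(\mathcal P_0)+\frac{K\log\log n+k\log n}{n}.$$

If $q$ is a histogram on $\mathcal P_0$, then $e(\mathcal P_0)\le h^2(f,q)$. Hence $\hat f$ is consistent for every density. Corollary 2 of Baraud and Birgé (2016) has the remainder $\frac{K+k}{n}\log^3\frac n{K+k}$ for the same model. Here an interval costs $\log\log n$, and only a change of monotonicity costs $\log n$.

**Corollary 2.** *Let $f$ be $k$-piecewise monotone.*

1. *If $f$ is $(m,\delta)$-learnable, robustly or not, then $\mathbb E\,h^2(f,\hat f)\lesssim(1+m\ell/n)\delta^2+k\log n/n$.*
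2. *If $f$ is bounded and $f(x)=O(|x|^{-1-a})$ for some $a>0$, then $\mathbb E\,h^2(f,\hat f)=O\big((\log\log n/n)^{2/3}\big)$, with a constant depending on $f$.*

The second statement covers the six reference distributions of Zelaya Mendizábal et al. (2023), including the Cauchy distribution.

## 6. Efficient computation

**Proposition 2.** *The histogram $\hat f$ can be computed with $O(n\log n)$ operations in the worst case, counting logarithms and square roots as single operations.*

*Proof.* Sorting gives all cumulative counts. Criterion (2) is minimised by one bottom-up pass over the $O(n)$ nodes.

The flatness of a union of $j$ cells can be tested in $O(j\log j)$ operations. The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex, so only extreme points among the pairs $(N'(V),|V|)$ matter. For the unions $V$ that cross the middle, these pairs form the Minkowski sum of two sorted sets. Its convex hull is found in $O(j)$ operations. The two halves are treated recursively.

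Doubling followed by bisection finds a flat union of $j$ cells that exhausts the group or whose one-cell extension is not flat. This does not require flatness to be monotone, and it costs $O(j\log^2(2j))$. Since $j\le d^3$, merging costs $O(n\ell^2)$. ∎

## 7. Conclusion

Knowing a density up to a bounded distortion of the axis saves a robust estimator at most a factor of order $\log\log m$ in sample size, and sometimes exactly that factor. A histogram computed in linearithmic time attains this bound.

The constants have not been optimised, and no experimental claim is made. The results concern the estimator of Section 4, not G-Enum itself. We do not know whether some estimator satisfies Theorem 1 against non-robust competitors for all densities.

## Appendix A. Preliminaries and proof of Proposition 1

### A.1 Elementary facts

The function $e$ is monotone and superadditive on intervals, and $e(I)\le P(I)$. We also use

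$$\int_I\Big(\sqrt f-\sqrt{P(I)/|I|}\Big)^2\le2e(I),\qquad \Big(\sqrt{\textstyle\int_Iu}-\sqrt{\textstyle\int_Iv}\Big)^2\le\int_I(\sqrt u-\sqrt v)^2, \tag{3}$$

$$h\big(u/{\textstyle\int u},\,v/{\textstyle\int v}\big)\le2h(u,v)\big/\sqrt{\textstyle\int v}. \tag{4}$$

Put $\mathrm{kl}(x,y)=x\log(x/y)-x+y$. This function is subadditive and at least $(\sqrt x-\sqrt y)^2$. Let $Y$ be binomial with parameters $(j,p)$, and let $\gamma$ be $j$ times the Kullback divergence between the Bernoulli laws of parameters $Y/j$ and $p$. Then, using Chernoff's bound,

$$(\sqrt Y-\sqrt{jp})^2\le\gamma,\qquad \mathbb P(\gamma\ge x)\le2e^{-x},\qquad \mathbb E\,e^{\gamma/2}\le3. \tag{5}$$

For the lemmas of Assouad and Fano, see Tsybakov (2009, Chapter 2).

**Lemma 1.** *Under (1), there is an estimator $\tilde u$, based on a Poisson process of intensity $8mu$, such that $\mathbb E\,h^2(u,\tilde u)\lesssim A\eta^2+\delta^2$ whenever $h(u,f\circ T)\le\eta\le1/5$ for some distortion $T$. For $\eta=0$, $(m,\delta)$-learnability suffices.*

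*Proof.* We have $\int u\in[1/4,3]$, and $h(u/\int u,f_T)\le3\eta$ by (4). Let $Y$ be the number of points. If $Y\ge m$, apply $\tilde f$ to $m$ of them, chosen at random, and multiply the result by $Y/(8m)$. Otherwise return $0$. Chebyshev's inequality gives $\mathbb P(Y<m)\le2/m$, and $\mathbb E(\sqrt Y-\sqrt{\mathbb EY})^2\le1$. The claim follows from the triangle inequality and $\delta^2\ge1/m$. ∎

### A.2 Proof of Proposition 1

Let $s=\sqrt f$. For a bounded interval $I$, let $\Delta$ be the supremum of $\|s\circ T-s\|_2$ over the distortions equal to the identity outside $I$. We claim that $e(I)\lesssim\Delta^2$. By scaling, take $I=[0,1]$.

A translation of $[\frac14,\frac34]$ by at most $\frac18$ extends to such a distortion. Chaining four translations gives $\|s(\cdot+t)-s\|_{L^2[1/4,\,3/4-t]}\le4\Delta$ for $0\le t\le\frac12$. Let $a$ be the mean of $s$ on $[\frac14,\frac34]$. Integrating the square over $t$ gives $\|s-a\|_{L^2[1/4,3/4]}\le4\Delta$.

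The map $x\mapsto x/2$ on $[0,\frac12]$ also extends to such a distortion. With $y=\|s-a\|_{L^2[0,1/4]}$, we get

$$\sqrt2\,y=\|s(\cdot/2)-a\|_{L^2[0,1/2]}\le\Delta+y+4\Delta .$$

Hence $y\le13\Delta$. The last quarter is symmetric, which proves the claim.

Now remove two tails of mass at most $1/m$. Cut the rest from left to right into $K'$ intervals with $e(I)=1/m$ and a last one with $e(I)\le1/m$. This is possible by continuity, and it terminates by superadditivity. Each of the $K'$ intervals carries a distortion $T_I$ with

$$1/m\lesssim\|s\circ T_I-s\|_2^2\le(1+\sqrt2)^2e(I)\le6/m .$$

Any subset of the $T_I$ glues into a distortion $T$. For two subsets differing in one interval, the Poisson processes of intensity $8m\,f\circ T$ have Hellinger affinity at least $e^{-24}$. By Assouad's lemma, every estimator has maximal risk $\gtrsim K'/m$ on this family. Lemma 1 gives $K'\lesssim m\delta^2$. ∎

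## Appendix B. The number of cells and the merging step

In Appendices B to D, $\mathcal P_0$ is a fixed partition of $\mathbb R$ into $K$ intervals, and

$$r=e(\mathcal P_0)+K\ell/n .$$

Cut $\Omega$ at both ends of every elementary bin that contains an endpoint of $\mathcal P_0$. This gives a partition $\mathcal P$ of $\Omega$ into at most $2K$ grid intervals. Its interior endpoints are called *cuts*. Each interval of $\mathcal P$ is one of those elementary bins or lies in an interval of $\mathcal P_0$. The spacing covering a given point has expected mass at most $2/(n+1)$, and so does $\Omega^c$. Hence

$$\mathbb E\,[e(\mathcal P)+P(\Omega^c)]\lesssim r. \tag{6}$$

A cell is *active* if it has a cut in its interior.

**Lemma 2.** *Given the first sample and $\sigma$, $\mathbb E M\lesssim d^2(K+n\,e(\mathcal P))$.*

*Proof.* Identify a partition into nodes with its set $S$ of split nodes, which is closed under taking parents. Splitting $v$ lowers the sum in (2) by a quantity $\gamma(v)$. It has the form of $\gamma$ in (5), where $j=N(v)$, $Y$ is the count of the left child and $p$ is its relative length. The chosen set $\hat S$ maximises $\sum_{v\in S}(\gamma(v)-10)$.

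Let $S^*$ be the set of nodes with a cut in their interior, so that $\mathrm{card}(S^*)\le2Kd$. Put $\bar\gamma=\min(\gamma,10d)$ and

$$\Gamma=\max_{S\supset S^*}\sum_{v\in S\setminus S^*}(\bar\gamma(v)-5).$$

Let $S'$ consist of $\hat S\cap S^*$, the nodes of $\hat S\setminus S^*$ with $\gamma>10d$, and their ancestors. The sum of $\bar\gamma-10$ over $\hat S\setminus S'$ is nonnegative by optimality. Its sum over $S'\setminus S^*$ is nonnegative because there are at most $d$ levels. Therefore $5\,\mathrm{card}(\hat S\setminus S^*)\le\Gamma$, and it suffices to bound $\mathbb E\Gamma$.

Let $q$ be $f$ averaged over each interval of $\mathcal P$, with $q=f$ outside $\Omega$. Suppose first that the second sample has density $q$. Every node outside $S^*$ then splits its count binomially, in proportion to length. By (5) and successive conditioning,

$$\mathbb E_q\,e^{\Gamma/2}\le\sum_{S\supset S^*}\big(3e^{-5/2}\big)^{\mathrm{card}(S\setminus S^*)}\le2^{\,\mathrm{card}(S^*)+2d}.$$

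Here we used $3e^{-5/2}<1/4$ and the fact that the generating function of binary trees equals $2$ at $1/4$.

Next put $\alpha=\int(f-4q)_+\le4h^2(f,q)$ and $f'=\min(f,4q)+\alpha q$. The Kullback divergence of $f'$ from $q$ is at most $\int(f'-q)^2/q\le26h^2(f,q)$. The entropy inequality gives

$$\mathbb E_{f'}\,\Gamma/2\le26n\,h^2(f,q)+\log\mathbb E_q\,e^{\Gamma/2}.$$

Samples from $f$ and $f'$ can be coupled so as to differ in at most $n\alpha$ points on average. Changing one point changes $\Gamma$ by at most $20d^2$. Since $h^2(f,q)\le2e(\mathcal P)$, the lemma follows. ∎

**Lemma 3.** *$\mathbb E\,h^2(f,\hat f)\lesssim r+\mathbb E\sum_Le(L)$, where the sum runs over the cells.*

*Proof.* Condition on the first two samples and $\sigma$. Isolate the active cells, and cut at the ends of the groups and at the remaining cuts. This gives $O(K+M/d^3)$ stretches. Each is an active cell or lies in an interval of $\mathcal P$.

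Divide each stretch greedily into *runs*. A run is the longest union of the next cells with $e\le\tau/n$, or the next cell alone if there is no such union. The union of two consecutive runs of a stretch has $e>\tau/n$. The number $Q$ of runs therefore satisfies

$$Q\lesssim K+M/d^3+n\,e(\mathcal P)/\tau .$$

In a given group, let $\xi$ be the maximum of $(\sqrt{N'(V)}-\sqrt{nP(V)})^2$ over unions $V$ of consecutive cells. Let $u$ be the histogram before normalisation. If such a $V$ lies in an output interval, flatness and (3) give

$$\int_V(\sqrt f-\sqrt u)^2\le4e(V)+(4\xi+64\tau)/n. \tag{7}$$

Suppose $\xi\le\tau$. Take a run with $e\le\tau/n$ and let $a$ be its best constant. By (3), $|\sqrt{N'(V)}-a\sqrt{n|V|}|\le2\sqrt\tau$ for all unions $V$ in the run. So every union of consecutive cells inside a run is flat. It follows that each output interval contains the right endpoint of a run, and the group has no more output intervals than runs.

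Apply (7) to the common refinement of the runs and the output intervals. By superadditivity, the groups with $\xi\le\tau$ contribute $\lesssim\sum_Le(L)+Q\tau/n$ in total.

If $\xi>\tau$, apply (7) to each cell of the group. By (5), $\mathbb P(\xi>x)\le2d^6e^{-x}$, so $d^3\,\mathbb E[(\xi+\tau)\mathbf 1_{\xi>\tau}]\lesssim\tau$.

The conditional expectation of $h^2(f,u)$ is therefore

$$\lesssim P(\Omega^c)+e(\mathcal P)+\sum_Le(L)+\frac\tau n\Big(K+\frac M{d^3}\Big).$$

We conclude by (4), (6) and Lemma 2, since $\tau\lesssim\ell\le d$. ∎

## Appendix C. What the splitting step misses

### C.1 Consequences of optimality

On a cell $L$, put $\nu=N(L)/(n|L|)$. For $U\subset L$, put $\lambda(U)=n\nu|U|$. Suppose that disjoint grid intervals $U_i$, each inside a cell, become unions of cells after $j$ further splits. These splits lower the sum in (2) by the sum of $\mathrm{kl}(N,\lambda)$ over the new cells. Optimality and subadditivity give

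$$\sum_i\mathrm{kl}(N(U_i),\lambda(U_i))\le10j. \tag{8}$$

For a single grid interval, $j\le2d$ suffices.

Let $\mathcal E$ be the event that, for every grid interval $U$, the square roots of $\#U$, $nP(U)$ and $N(U)$ differ by at most $C\sqrt d$. For fixed ranks, $\mathbb P(P(U)\le x)=\mathbb P(\mathrm{Bin}(n,x)\ge\#U)$. So (5) and a union bound give $\mathbb P(\mathcal E)\ge1-1/n$ when $C$ is large.

We work on $\mathcal E$. By (8), every grid interval $U$ inside a cell satisfies

$$\big(\sqrt{nP(U)}-\sqrt{\lambda(U)}\big)^2\lesssim d. \tag{9}$$

Hence there is a deterministic integer $\Lambda$, with $d\le\Lambda\lesssim d$, such that for these intervals:

$$\text{if one of }\#U,\ N(U),\ \lambda(U)\text{ is at least }\Lambda,\text{ then all three are within a factor }2. \tag{10}$$

In particular $\lambda(U)\le\Lambda\,\#U$.

### C.2 Pieces and spikes

A *piece* is a nonempty intersection of an active cell with an interval of $\mathcal P$. There are at most $4K$ pieces.

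The *core* $I^\circ$ of a piece $I$ is the union of the nodes contained in $I$ with size at least $\#I/(2\Lambda)$. It is a grid interval. If $\#I\le2\Lambda$, then $I^\circ=I$. Otherwise $\#I^\circ\ge\#I/2>\Lambda$, and (10) applies. In both cases $|I^\circ|\ge|I|/8$.

Put $g_I=N(I^\circ)/(n|I^\circ|)$. If $g_I>4\nu$, then (10) forces $I^\circ=I$ and $\lambda(I)<\Lambda$. If in addition $N(I)\le400\ell$, reset $g_I=\nu$. The pieces that still have $g_I>4\nu$ are called *spikes*. For a spike, with $\rho_I=g_I/\nu$,

$$N(I)>400\ell,\qquad \lambda(I)<\Lambda,\qquad N(I)\log\rho_I\le3\,\mathrm{kl}(N(I),\lambda(I))\le60d. \tag{11}$$

Let $g$ equal $g_I$ on each piece and $f$ elsewhere. For a set $J$ of pieces, put

$$B(J)=\sum_{I\in J}\int_I(\sqrt g-\sqrt\nu)^2,\qquad G(J)=\sum_{I\in J}\mathrm{kl}(N(I^\circ),\lambda(I^\circ)).$$

Then $nB(J)\le8G(J)$. We write $B$ for the value of $B(J)$ on the set of all pieces. Note that $B\lesssim1$.

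**Lemma 4.** *$\mathbb E[h^2(f,g)\mathbf 1_{\mathcal E}]\lesssim r$, and $\mathbb E\,h^2(f,\hat f)\lesssim r+\mathbb E[B\mathbf 1_{\mathcal E}]$.*

*Proof.* Before resetting, comparison with the best constant on $I$ gives, by (3) and $|I|\le8|I^\circ|$,

$$\int_I(\sqrt f-\sqrt{g_I})^2\lesssim e(I)+\frac1n\Big(\sqrt{N(I^\circ)}-\sqrt{nP(I^\circ)}\Big)^2 .$$

An interval of $\mathcal P$ contains at most two pieces. Each is its intersection with a node that has one of its endpoints in the interior. Given the first sample and $\sigma$, this leaves at most $2d$ possible cores. By (5), the largest squared deviation among them has expectation $\lesssim\ell$. Resetting costs $\lesssim\ell/n$ per piece. Together with (6), this proves the first claim.

On $\mathcal E$ we have $\sum_Le(L)\le e(\mathcal P)+2h^2(f,g)+2B$. The sum is always at most $1$. Lemma 3 gives the second claim. ∎

### C.3 The cost of reaching a set of pieces

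For a cut $x$, let $R(x)$ be the maximum of $\log_2(\#v/j)$ over the nodes $v$ with $x$ in their interior. Here $j$ is the number of elementary bins between $x$ and the nearer end of $v$, and $R(x)=0$ if there is no such node. The shift is independent of $\mathcal P$, so $\mathbb P(R(x)\ge t)\le2d\,2^{-t}$. Hence

$$R=\sum_xR(x)\quad\text{satisfies}\quad\mathbb ER\lesssim K\ell. \tag{12}$$

Order a set $J$ of pieces by increasing size, breaking ties in any way. For $I\in J$, let $D_I$ be the number of elementary bins that separate $I$ from the nearest end of its cell or earlier piece of $J$ in that cell. Put

$$H(J)=\sum_{I\in J}\log\Big(1+\frac{D_I}{\#I}\Big).$$

**Lemma 5.** *For every $J$, $\ G(J)\le C(K\ell+R)+30H(J)$.*

*Proof.* For each $I\in J$ in turn, split all nodes of its cell that have size greater than $\#I/(2\Lambda)$ and an endpoint of $I$ in their interior. This set is closed under taking parents within the cell. Afterwards every core $I^\circ$ is a union of cells. By (8), $G(J)$ is at most $10$ times the number of splits.

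Consider a node $v$ first split on behalf of an endpoint $x$ of $I$. It has no end of the cell in its interior. It has no endpoint of an earlier piece in its interior either, since earlier pieces are no larger and $v$ would already have been split. So an end of $v$ lies within $\#I+D_I$ bins of $x$, and

$$\#I/(2\Lambda)<\#v\le2^{R(x)}(\#I+D_I).$$

There are at most $R(x)+\log_2(4\Lambda)+\log_2(1+D_I/\#I)$ such nodes. Each piece has two endpoints, each cut bounds at most two pieces, and $20/\log2<30$. ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

In D.1 and D.2 we fix the first two samples and $\sigma$, and assume that $\mathcal E$ holds. Active cells with $\nu=0$ have $g=0$ and contribute nothing to $B$, so we treat them as inactive.

### D.1 A random distortion

In an active cell with $p$ pieces, multiply the length of each piece except a longest one by an independent factor, uniform on $[\frac12,\frac32]$. Let the longest piece absorb the total change, and condition on its own factor lying in $[\frac12,\frac32]$. This event has probability at least $2^{-p}$, since it holds whenever each change has the sign opposite to the sum of the previous ones.

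Do this independently in all active cells. Let $\theta$ be the resulting lengths, $\Pi$ their law, and $I^\theta$ the new position of the piece $I$. Let $T_\theta$ map each $I^\theta$ affinely onto $I$ and be the identity elsewhere. It is a distortion that preserves every cell. Put $g_\theta=g\circ T_\theta$.

The *target* of $I$ is the closed neighbourhood of $I^\theta$ of radius $2\Lambda$, with lengths measured by $\lambda$. Let $J(\theta,\theta')$ be the set of pieces whose target contains an endpoint of a piece of the same cell in position $\theta'$.

**Lemma 6.** *For every $\theta$ and every set $J$ of pieces,*

$$\Pi\{\theta':J\subset J(\theta,\theta')\}\le\exp(CK\ell-H(J)).$$

*Proof.* By independence, consider a single cell $L$ with $p$ pieces, and measure lengths by $\lambda$.

Fix $t$ interior endpoints of pieces. Under $\theta'$ they divide $L$ into parts of lengths $y_0,\dots,y_t$, made of $p_0,\dots,p_t$ pieces. Before conditioning, the parts that do not contain the longest piece have independent lengths. If $w$ is the largest original length in such a part, its density is at most $1/w$, and $1/w\le\frac32p_i/y_i\le2^{p_i}/y_i$ on its support. So the joint density of the $t$ endpoints under $\Pi$ is at most

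$$4^p\,\lambda(L)\Big/\prod_{i=0}^ty_i .$$

Splitting a length $y+y'$ into $y$ and $y'$ multiplies this expression by $1/y+1/y'$. Insert the endpoints in any order. The density is then at most $4^p\prod_j(2/\Delta_j)$, where $\Delta_j$ is the distance from the $j$-th endpoint to the earlier ones and to the ends of $L$.

Keep only the pieces $I\in J$ with $D_I\ge80\Lambda\,\#I$. Each of the others contributes $O(\ell)$ to $H(J)$. The target of a kept piece has length at most $6\Lambda\,\#I$. By (10), its distance to the earlier targets and to the ends of $L$ is at least $D_I/4-4\Lambda\ge D_I/5$.

These targets are disjoint, so they must contain distinct interior endpoints. There are at most $2^p$ ways to choose those endpoints. The probability is therefore at most $8^p\prod_I(60\Lambda\,\#I/D_I)$, the product running over the kept pieces. Multiplying over the cells gives the claim. ∎

### D.2 The competitor cannot recover the missed pieces

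**Lemma 7.** *If (1) holds and $n\ge C_0m$, then*

$$B\lesssim A\,h^2(f,g)+\delta^2+(K\ell+R)/n .$$

*Proof.* Since $B\lesssim1$, we may assume $h(f,g)\le1/8$. Then $h(g_\theta,f\circ T_\theta)\le\sqrt2\,h(f,g)\le1/5$.

We use the standard device of comparing the truth with a posterior draw. Let $\theta\sim\Pi$, let $X$ be a Poisson process of intensity $8mg_\theta$, and draw $\theta'$ from the posterior given $X$. The pair $(\theta,\theta')$ is exchangeable. Lemma 1 and the triangle inequality give

$$\mathbb E\,h^2(g_\theta,g_{\theta'})\lesssim A\,h^2(f,g)+\delta^2 .$$

If this expectation exceeds $B/4$, the lemma is proved. So assume that $B>0$ and that $h^2(g_\theta,g_{\theta'})\le B/2$ with probability at least $1/2$. All integrals below are over the active cells.

*Step 1: many pieces are located.* Put $u_\theta=\sqrt{g_\theta}-\sqrt\nu$, so that $B/2\le\int u_\theta^2\le3B/2$. With probability at least $1/2$ we have $\int u_\theta u_{\theta'}\ge B/4$.

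When a piece in position $\theta$ meets a piece in position $\theta'$, the closure of one contains an endpoint of the other. By Cauchy–Schwarz,

$$\int u_\theta u_{\theta'}\le\tfrac32\sqrt B\,\Big(\sqrt{B(J(\theta,\theta'))}+\sqrt{B(J(\theta',\theta))}\Big).$$

Exchangeability then gives

$$\mathbb P\big(B(J(\theta,\theta'))\ge B/144\big)\ge1/4. \tag{13}$$

*Step 2: the counts in the spikes.* For a spike $I$, let $Y_I$ count the points of $X$ in $I^\theta$. Given $\theta$, it is Poisson with mean $a_I\le12mN(I)/n$. On spikes we have $\nu\le u_\theta^2$ and $g_\theta\le4u_\theta^2$, so $\sum_Ia_I\lesssim mB$. Also $\mathbb E\,\mathrm{kl}(Y_I,a_I)\le1$. If $C_0\ge10^4$, then (11) gives

$$\mathbb E\,(Y_I-N(I)/200)_+\le\mathbb E\,e^{Y_I-N(I)/200}\le e^{-N(I)/400}\le1/\log n,$$

and $\log\rho_I\le60d$. By Markov's inequality, the event $\mathcal G$ defined by

$$\sum_{I\text{ spike}}\Big[Y_I+\mathrm{kl}(Y_I,a_I)+(Y_I-N(I)/200)_+\log\rho_I\Big]\le C(mB+K)$$

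has probability at least $19/20$.

*Step 3: the likelihood of a fixed $\theta'$.* Let $\Phi_{\theta'}(X)$ be the likelihood ratio of the intensity $8mg_{\theta'}$ to the intensity obtained by replacing $g_{\theta'}$ with $\nu$ on the active cells. Let $W$ and $W'$ be the unions of the spikes in positions $\theta$ and $\theta'$. Put $x_I=8m\int_{I^\theta}g_{\theta'}$ and $\varphi=g_\theta\mathbf 1_{W^c}/\nu-1$.

Given $\theta$ and the $Y_I$, the points in the spikes are uniform and the others are Poisson. For fixed $\theta'$, this gives

$$\mathbb E[\Phi_{\theta'}(X)\mid\theta,(Y_I)]=\exp\Big(8m\int\varphi\,(g_{\theta'}-\nu)\Big)\prod_{I\text{ spike}}\Big(\frac{\rho_Ix_I}{a_I}\Big)^{Y_I}.$$

We have $|\varphi|\le3$ and $\int\varphi^2\nu\lesssim B$. Moreover $\int_{W'}g_{\theta'}\lesssim B$, and $(g_{\theta'}-\nu)^2/\nu\le9u_{\theta'}^2$ outside $W'$. By Cauchy–Schwarz, the exponential factor is at most $e^{CmB}$. Similarly,

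$$\sum_Ix_I\le8m\Big(4\int_W\nu+\int_{W'}g_{\theta'}\Big)\lesssim mB .$$

Spikes have $\lambda$-length less than $2\Lambda$ in every position. So a spike $I\notin J(\theta,\theta')$ has $I^\theta\cap W'=\emptyset$, and its factor is at most $4^{Y_I}$. For the other spikes, use

$$(x/a)^Y\le e^{x+\mathrm{kl}(Y,a)},\qquad Y_I\le N(I)/200+(Y_I-N(I)/200)_+ ,$$

together with (11). On $\mathcal G$ we obtain

$$\mathbb E[\Phi_{\theta'}(X)\mid\theta,(Y_I)]\le\exp\Big(C(mB+K)+\tfrac3{200}\,G(J(\theta,\theta'))\Big). \tag{14}$$

*Step 4: conclusion.* The posterior has density $\Phi_{\theta'}(X)/Z$ with respect to $\Pi$, where $Z=\int\Phi_{\theta'}(X)\,d\Pi(\theta')$. Since $Z$ is the likelihood ratio of the marginal law of $X$, we have $\mathbb P(Z\le1/20)\le1/20$.

Remove this event and $\mathcal G^c$ from (13), and sum over the possible values of $J(\theta,\theta')$. By (14) and Lemma 6,

$$\frac3{20}\le20\sum_{J:\,B(J)\ge B/144}\exp\Big(C(mB+K\ell)+\tfrac3{200}G(J)-H(J)\Big).$$

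By Lemma 5, $\frac3{200}G(J)-H(J)\le C(K\ell+R)-G(J)/60$. There are at most $2^{4K}$ terms, and each has $G(J)\ge nB/1152$. Taking logarithms gives $nB\lesssim mB+K\ell+R$. For $C_0$ large, the term $mB$ is absorbed. ∎

### D.3 Proof of Theorem 1

Take $\mathcal P_0$ from Proposition 1. Then

$$r\le K/m+K\ell/n\lesssim(1+m\ell/n)\,\delta^2 .$$

Lemma 7, the first claim of Lemma 4 and (12) give $\mathbb E[B\mathbf 1_{\mathcal E}]\lesssim Ar+\delta^2$. The second claim of Lemma 4 completes the proof. ∎

### D.4 Proof of Corollary 1

By (4), $h(f_T,q_T)\le4h(f,q)$ for every distortion $T$. So every density $p$ satisfies

$$h^2\Big(p,\bigcup_{q\in\mathcal F}\mathcal O(q)\Big)\le2h^2(p,\mathcal O(f))+32h^2(f,\mathcal F).$$

Thus (1) holds for $f$, with $2A$ in place of $A$ and $\delta^2+32A\,h^2(f,\mathcal F)$ in place of $\delta^2$. Apply Theorem 1. ∎

## Appendix E. Proof of Theorem 2

Let $t=\lfloor\frac12\log_4n\rfloor$ and $\beta=c_0K\log t/n$, where $c_0$ is a small constant. For $(j_1,\dots,j_K)\in\{1,\dots,t\}^K$, put $w_i=4^{-j_i}$ and $\epsilon_i=\sqrt{\beta/w_i}$. For large $n$ we have $\epsilon_i\le1$. The set $\mathcal F$ consists of the densities $s^2/\|s\|_2^2$ with

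$$s=\sum_{i=1}^K\big(\mathbf 1_{[2i,\,2i+1]}+\epsilon_i\mathbf 1_{[2i,\,2i+w_i]}\big).$$

### E.1 The lower bound

Let $f_0$ be the uniform density on the $K$ blocks. Each $f\in\mathcal F$ satisfies $f\le4f_0$ and $h^2(f,f_0)\le4\beta$. So its Kullback divergence from $f_0$ is $O(\beta)$.

Suppose that two members have $j_i<j_i'$. On $[2i+w_i/4,\,2i+1]$, the function $s'$ is constant, while $s$ is at squared distance at least $3\beta/8$ from every constant. Since $\|s\|_2^2\le4K$, members that differ in at least $K/2$ coordinates are at squared Hellinger distance $\gtrsim\beta$.

For $t\ge16$, a greedy packing gives at least $t^K/(2^Kt^{K/2})\ge t^{K/4}$ members that pairwise differ in this way. The divergence for $3n$ observations is $O(c_0K\log t)$. For $c_0$ small, Fano's lemma gives a risk $\gtrsim\beta$, which is statement 2.

### E.2 The informed estimator

We use the following result of Birgé (2006). Let $\mathcal S$ be a finite set of densities, and suppose that for all $x\ge2$, every Hellinger ball of radius $x\eta$ contains at most $e^{Dx^2}$ of its points, where $D\ge1$. If $j\eta^2\ge CD$, then some estimator based on $j$ observations has risk $\lesssim h^2(p,\mathcal S)+\eta^2$ at every density $p$.

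Fix $f\in\mathcal F$. The claim is trivial for bounded $m$, so let $m\ge K^3$ be large. Consider the functions

$$s=\sum_{i=1}^K\big(\mathbf 1_{[a_i,\,b_i]}+\epsilon_i\mathbf 1_{[a_i,\,a_i+v_i]}\big)$$

with $v_i\ge0$, $\ v_i+\frac14\le b_i-a_i\le3$ and $a_{i+1}-b_i\ge\frac14$. Let $X_1$ be the first observation. Let $\mathcal S$ be the set of densities $s^2/\|s\|_2^2$ of this form that are supported in $[X_1-5K,X_1+5K]$ and for which all $a_i$, $b_i$ and $\epsilon_i^2v_i$ are multiples of $K/m$. It has at most $(Cm)^{3K}$ elements.

Let $q\in\mathcal O(f)$. Under any density $p$, the point $X_1$ falls outside the support of $q$ with probability at most $h^2(p,q)$. If it falls inside, round the $a_i$ and $b_i$ of $q$ to the nearest allowed values and round the $v_i$ down. This shows that $h^2(q,\mathcal S)\lesssim K/m$.

Now take two members of $\mathcal S$, given by $s$ and $s'$, at distance at most $\varrho$, where $K\varrho^2\le c$. Then $\|s-\alpha s'\|_2^2\lesssim K\varrho^2$ for some $\alpha$ between two positive constants. So the supports differ on a set of measure $\lesssim K\varrho^2$. Blocks and gaps have length at least $1/4$. For $c$ small, the blocks therefore match in order, and

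$$\sum_i\big(|a_i-a_i'|+|b_i-b_i'|\big)\lesssim K\varrho^2 .$$

Both functions equal $1$ on a set of measure at least $K/8$, so $|\alpha-1|\lesssim\varrho$. It follows that $\|s-s'\|_2^2\lesssim K\varrho^2$, and then that $\sum_i\epsilon_i^2|v_i-v_i'|\lesssim K\varrho^2$.

In units of $K/m$, the two parameter vectors thus differ by a point of $\mathbb Z^{3K}$ of $1$-norm $O(m\varrho^2)$. There are at most $(C+Cm\varrho^2/K)^{3K}$ such points.

Take $\eta^2=\kappa K/m$ and $D=3K\log(C\kappa)$, where $\kappa$ is a constant so large that $(m-1)\eta^2\ge CD$. If $4Kx^2\eta^2\le c$, the preceding count bounds a ball of radius $x\eta$ by $e^{Dx^2}$ points. Otherwise $x^2\ge cm^{1/3}/(4\kappa)\ge\log(Cm)$, and the whole of $\mathcal S$ has at most $e^{Dx^2}$ points.

Apply Birgé's estimator to the other $m-1$ observations. Its risk is $\lesssim h^2(p,q)+K/m$ for every $q\in\mathcal O(f)$, which is statement 1. ∎

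## Appendix F. Proofs of Theorem 3 and Corollary 2

### F.1 Proof of Theorem 3

Add the $k-1$ breakpoints of $q$ to $\mathcal P_0$. This does not increase $e(\mathcal P_0)$, and it changes $K\ell$ by at most $k\log n$. We keep the notation of Appendices B and C for the enlarged partition. By Lemma 4 and (12), it suffices to show that, on $\mathcal E$,

$$B\lesssim h^2(f,q)+h^2(f,g)+(K\ell+R+kd)/n. \tag{15}$$

Call an elementary bin that contains a breakpoint a *break bin*. In an active cell, a break bin is a piece of size one. Removing the break bins divides the active cells into *segments*, on each of which $u=\sqrt q-\sqrt\nu$ is monotone. A piece $I$ of a segment is *deep* if at least $\Lambda^3\#I$ elementary bins separate it from each end of the segment.

Let $J$ be the set of all pieces that are not deep, ordered with the break bins first. Every other member of $J$ has $D_I\le\Lambda^3\#I$. So $H(J)\lesssim K\ell+kd$, and Lemma 5 gives $nB(J)\lesssim K\ell+R+kd$.

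Now take a segment $\Sigma$ that contains a deep piece. Doubling sizes from both ends, divide it into $O(d)$ grid intervals $U_0,\dots,U_{t+1}$. They can be chosen of size at least $\Lambda$, with $\#U_0=\#U_{t+1}=\Lambda$ and with consecutive sizes within a factor $6$. By (10), consecutive lengths are within a constant factor.

Let $x\in U_i$, where $1\le i\le t$. By monotonicity, on one neighbour $U$ of $U_i$ the function $u$ has constant sign and modulus at least $|u(x)|$. By (3) and (9),

$$u(x)^2|U|\le\Big(\sqrt{\textstyle\int_Uq}-\sqrt{\nu|U|}\Big)^2\lesssim\frac dn+\int_U(\sqrt f-\sqrt q)^2 .$$

With $\Sigma'=U_1\cup\dots\cup U_t$, it follows that

$$\int_{\Sigma'}u^2\lesssim\frac{d^2}n+\int_\Sigma(\sqrt f-\sqrt q)^2 .$$

A deep piece $I$ lies in $\Sigma'$ and has $\lambda(I)\le\Lambda\,\#I$. The part of $\Sigma'$ on each side of it has $\lambda$-length at least $\Lambda^3\#I/4$. Monotonicity then gives $\int_Iu^2\le4\Lambda^{-2}\int_{\Sigma'}u^2$. If $\Sigma$ has $p$ pieces, we get

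$$\sum_{I\text{ deep in }\Sigma}\int_Iu^2\le\min\Big(1,\frac{4p}{\Lambda^2}\Big)\int_{\Sigma'}u^2\lesssim\frac pn+\int_\Sigma(\sqrt f-\sqrt q)^2 .$$

Summing over the segments, and using $(\sqrt g-\sqrt\nu)^2\le2u^2+2(\sqrt g-\sqrt q)^2$, proves (15). ∎

### F.2 Proof of Corollary 2

For the first statement, apply Theorem 3 with $q=f$ and the partition of Proposition 1.

For the second, constants may depend on $f$. Consider $[-2,2]$ as region $0$ and $\{2^j<|x|\le2^{j+1}\}$ as region $j$, for $1\le j\le(\log_2n)/a$. The rest of the line has mass $O(1/n)$.

On region $j$ we have $\sqrt f=O(2^{-j(1+a)/2})$. Dividing this range into $D_j$ equal parts produces $O(D_j)$ intervals with total error $O(2^{-ja}D_j^{-2})$. Take $D_j=\lceil D\,2^{-ja/3}\rceil$. Then $K=O(D+\log n)$ and $e(\mathcal P_0)=O(D^{-2}+1/n)$. Theorem 3 with $D=(n/\ell)^{1/3}$ gives the stated rate. ∎
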